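# Global Near-Optimality of Noisy IPA for Common-Cycle Traffic Light Control over Planar Flow Networks with Transit Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitesimal Perturbation Analysis (IPA) is used to adjust traffic lights on line, but the waiting time is not convex in the signal timings. We show that adding Gaussian noise to the IPA update gives a global guarantee that does not deteriorate with network size. The model is a planar stochastic flow network with constant transit delays and no blocking. We assume a common cycle, discharge rates that depend smoothly on the timings, light-tailed demand that is i.i.d. across cycles, and spare capacity under every allowed plan. Traffic either follows through routes of any length, as on a two-way artery, or turns and partly exits at every queue. The expected average queue content comes within $\varepsilon$ per intersection of the best allowed plan after a number of updates that is independent of the number of intersections, although exponential in a power of $1/\varepsilon$. On an artery, the time required is linear in its length, and no controller achieves a better order in the worst case. Without noise, the update can remain forever at a plan whose excess cost is linear in that length.

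## I. Introduction

In the Traffic Light Control (TLC) problem for an artery, the GREEN times and offsets of $N$ intersections must be chosen jointly, since the flow burst released by one light reaches the next after a transit delay. A scalable method should find a good plan for large $N$ from observed traffic. Three features make this difficult to guarantee: (i) The waiting time is neither convex nor smooth in the timings. (ii) A burst riding a green wave carries its timing arbitrarily far, so distant lights interact. (iii) An online controller cannot restart the network, and every update creates a transient that must cross the whole artery.

Model-based methods obtain global guarantees by simplifying the interaction. In [7], the cost is a sum of terms that each depend on one pair of offsets. In [8], a $\pi/4$ guarantee is proved for offset optimization with known, sinusoidally approximated flows. Data-driven methods retain the queue dynamics. IPA estimators were derived for one or two intersections in [3], [4], and Chen and Cassandras extended them to arteries with transit delays [1] and to grids with turns and blocking [2]. In [1], scalability refers to the computation needed for one gradient, and the emergence of green waves is observed in simulation. The number of updates and the distance from the optimum are not bounded. Convergence of online IPA is classical for a single queue [5], while recent work on network retiming aims at stationary points [6].

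Adding noise to a gradient step gives the Langevin algorithm, whose general global guarantees are exponential in the dimension [9]; see [10] for nonsmooth potentials. Here the dimension is proportional to $N$.

The first contribution of this paper is a guarantee free of this dependence. In the common-cycle flow model of Section II, noisy online IPA is within $\varepsilon N$ of the global optimum, on average, after a number of updates that depends neither on $N$ nor on the route lengths (Theorem 1). To our knowledge, no global guarantee was previously available for IPA on a traffic network. The second contribution is the perturbation analysis behind this result. Every sample path yields a global lower bound on the cost of every other plan (Lemma 1). Moreover, retiming $k$ consecutive lights on a through route changes its stationary cost by an amount that these lights determine up to $O(k^{3/4})$, however long the route is (Lemma 3). No decay of perturbations is needed.

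The convergence proof builds on known ideas. That noisy dynamics become locally stationary long before they mix goes back to Holley [11] and is used algorithmically in [12], [13]. Passing from blockwise to global near-optimality through planar separators is familiar from local search [14]. To handle nonsmoothness, we combine the Moreau envelope argument of [15] with the Wasserstein analysis of [16].

Section II gives the model and the main theorem. Section III derives the IPA estimator and bounds the propagation of perturbations. Section IV proves the theorem and the lower bounds, and Section V lists open questions.

## II. Problem Formulation

There are $N$ intersections, and each queue $q$ belongs to an intersection $n(q)$. A fraction $\gamma_{pq}$ of the flow leaving $p$ joins $q$ after a transit delay $\Delta_{pq}>0$, where $\sum_q\gamma_{pq}\le1$. We call $(p,q)$ a *link* if $\gamma_{pq}>0$. Given exogenous arrival rates $\alpha^e_q\ge0$, the queue contents obey

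$$\dot x_q=\alpha_q-\beta_q,\qquad \alpha_q(t)=\alpha_q^e(t)+\sum_p\gamma_{pq}\beta_p(t-\Delta_{pq}),\tag{1}$$

$$\beta_q=\begin{cases}h_q,&x_q>0,\\ \min(\alpha_q,h_q),&x_q=0.\end{cases}\tag{2}$$

This is the point-queue model of [17]. It corresponds to taking the vehicle length to be zero in the transit delay of [1].

**Traffic Light Control.** Intersection $n$ has a parameter $\theta_n\in[0,1]^m$, such as its rescaled offset and GREEN times. It determines the discharge capacities $h_q(t)=h_q(t;\theta_{n(q)})$. A *plan* is a vector $\Theta=(\theta_1,\dots,\theta_N)\in[0,1]^d$, where $d=mN$. Fix constants $H\ge1$ and $\kappa\in(0,1)$.

**Assumption 1.** The graph formed by the intersections and links is planar. Each intersection has at most $H$ queues and at most $H$ incident links. Also, $m\le H$ and $\Delta_{pq}\le H$.

**Assumption 2.** Each $h_q(t;\theta)\in[0,H]$ is $1$-periodic in $t$ and twice continuously differentiable in $\theta$, with gradient and Hessian of norm at most $H$.

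Thus, unlike in [1], the lights share a cycle, which is our time unit, and the discharge rate ramps up and down instead of jumping. The ramps represent start-up and YELLOW periods.

**Assumption 3.** The network is empty at an integer time $t_0\le0$. The restrictions of $(\alpha^e_q)_q$ to the cycles $[i,i+1)$ are independent, and they are identically distributed for $i\ge0$. The exogenous volume $X$ entering $q$ in any cycle satisfies $EX\le\bar\lambda_q$ and $Ee^{\kappa X}\le H$.

This allows Poisson counts, any profile within a cycle, and any correlation between entrances.

### A. Through and Turning Traffic

**Assumption 4.** One of the following holds for all plans.

(a) *Through traffic.* The queues form disjoint paths, called routes, with $\gamma=1$ along each route and $\gamma=0$ otherwise. Exogenous traffic enters only the first queue $p$ of a route, and every queue $q$ on that route satisfies $\int_0^1h_q\,dt\ge\bar\lambda_p+\kappa$. We let $\Lambda$ be the largest number of queues on a route.

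(b) *Turning traffic.* Every queue satisfies $\sum_p\gamma_{qp}\le1-\kappa$, and there are plan-independent numbers $r_q\ge0$ with
$$\bar\lambda_q+\sum_p\gamma_{pq}r_p+\kappa\le r_q\le\int_0^1h_q\,dt.$$
In this case we set $\Lambda=1$.

The one-directional and bi-directional arteries with side roads in [1] have the routing in (a), with $\Lambda=N$.

### B. TLC Optimization Problem

For an integer $T$, let $J_T(\Theta)=E\frac1T\int_0^T\sum_qx_q\,dt$ for a network that is empty at time $0$ and uses the fixed plan $\Theta$. The objective is

$$J(\Theta)=\lim_{T\to\infty}J_T(\Theta),\qquad J^*=\min_\Theta J(\Theta).\tag{3}$$

Proposition 1 shows that the limit exists and is continuous. By Little's law, $J$ is proportional to the mean waiting time.

Before time $0$, each cycle may use any plan, chosen on the basis of the past. The same holds for the starting point $\Theta_0$. Afterwards, $\Theta_k$ is used in the *window* $[(k-1)T,kT)$, where

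$$\Theta_{k+1}=\Pi\big(\Theta_k-\rho g_k+\sqrt{2\rho\tau}\,\zeta_k\big).\tag{4}$$

Here $g_0=0$, and for $k\ge1$, $g_k$ is the IPA estimator (8) from window $k$. The $\zeta_k$ are independent standard Gaussian vectors. The map $\Pi$ reflects each coordinate into $[0,1]$; that is, it returns the distance to the nearest even integer. The network is never restarted.

Throughout, $c$ denotes a positive constant that depends only on $H$ and $\kappa$ and may change between occurrences.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\varepsilon\in(0,1)$. There are $\tau>0$ and $M\le\exp(c\varepsilon^{-10})$, depending only on $\varepsilon,H,\kappa$, with the following property. For $\rho=M^{-2}$ and all integers $T\ge M^2\Lambda$ and $K\ge M^4$,*

$$\frac1K\sum_{k=1}^KEJ(\Theta_k)\le J^*+\varepsilon N,\qquad E\frac1{KT}\int_0^{KT}\sum_qx_q\,dt\le J^*+\varepsilon N.$$

The second bound concerns the cost actually incurred, including the effects of noise and transients.

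We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. For a random variable, $\|X\|=\inf\{z>0:Ee^{|X|/z}\le2\}$. This norm controls all moments and gives exponential tails. By Assumption 3 and Bernstein's inequality, the exogenous volume $V$ entering a queue in $u$ consecutive cycles satisfies

$$P(V\ge EV+z)\le\exp\big(-\min(z^2/u,z)/c\big),\qquad z\ge0.\tag{5}$$

## III. Infinitesimal Perturbation Analysis

### A. Cost Derivatives

Fix a window $[w,w+T]$, with sample cost $L=\frac1T\int\sum_qx_q\,dt$. Integrals in this subsection are over the window. Let $\eta_q(t)$ be the first time in $[t,w+T]$ at which $q$ is empty, or $w+T$ if there is none. Set $R_q(t)=0$ for $t\ge w+T$, and define backward in time

$$R_q(t)=\eta_q(t)-t+\bar R_q(\eta_q(t)),\qquad \bar R_q(t)=\sum_p\gamma_{qp}R_p(t+\Delta_{qp}).\tag{6}$$

This is the total waiting caused by a marginal vehicle joining $q$ at time $t$. Such marginal costs are familiar in dynamic traffic assignment [18].

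The functions $t+\bar R_q(t)$ and $t+R_q(t)$ are nondecreasing. This follows by backward induction in steps of the smallest transit delay. Up to an additive constant, the first function is a convex combination of $t$ and the functions $t+\Delta_{qp}+R_p(t+\Delta_{qp})$. The second is the first composed with the nondecreasing function $\eta_q$. Consequently,

$$\psi_q=R_q-\bar R_q\quad\text{satisfies}\quad 0\le\psi_q\le R_q,\qquad \psi_q=0\text{ when }x_q=0.\tag{7}$$

The estimator $g$ has components

$$[g]_n=-\frac1T\sum_{q:\,n(q)=n}\int\psi_q(t)\nabla_\theta h_q(t;\theta_n)\,dt.\tag{8}$$

The only traffic data it uses are the times at which non-empty periods start and end. The contribution of queue $q$ has norm at most $Ha_q$, where $a_q=\frac1T\int\psi_q\,dt$.

**Lemma 1.** *Consider two trajectories on the window with the same routing and delays, and mark the second by tildes. Count vehicles in transit at time $w$ as exogenous arrivals. With $R,\psi$ computed from the first trajectory,*

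$$T(\tilde L-L)\ge\sum_q\Big[R_q(w)\big(\tilde x_q(w)-x_q(w)\big)+\int R_q(\tilde\alpha^e_q-\alpha^e_q)\,dt-\int\psi_q(\tilde h_q-h_q)\,dt\Big].$$

*Proof.* Integration by parts, with $R_q(w+T)=0$, gives

$$\int\tilde x_q\,dt=R_q(w)\tilde x_q(w)+\int R_q\dot{\tilde x}_q\,dt+\int\tilde x_q\,d(t+R_q).$$

The last term is nonnegative. Sum over $q$, substitute (1), and shift time in the delayed terms. This yields

$$T\tilde L\ge\sum_q\Big[R_q(w)\tilde x_q(w)+\int R_q\tilde\alpha_q^e\,dt-\int\psi_q\tilde\beta_q\,dt\Big].$$

We may replace $\tilde\beta_q$ by $\tilde h_q$, since $\psi_q\ge0$. For the first trajectory both steps are equalities: $t+R_q$ is locally constant where $x_q>0$, and $\psi_q\beta_q=\psi_qh_q$ by (7). Subtracting proves the claim. ∎

Suppose the window uses the plan $\Theta$. By Lemma 1, $L$ is Lipschitz in the plan when the state at time $w$ is held fixed, and $g=\nabla L$ at every interior point of differentiability. Hence (8) is the IPA derivative.

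Let $L^0(\tilde\Theta)$ be the cost of the window under the plan $\tilde\Theta$, with the same demand but with an empty network at time $w$. Let $\alpha_q^{\rm tr}$ be the inflow to $q$ of vehicles that were in transit at time $w$, and put

$$Q=\frac1T\sum_q\Big[R_q(w)x_q(w)+\int R_q\alpha_q^{\rm tr}\,dt\Big].$$

Lemma 1 and Taylor's formula give, for every $\tilde\Theta$,

$$L^0(\tilde\Theta)\ge L-Q+\langle g,\tilde\Theta-\Theta\rangle-\frac H2\sum_qa_q|\tilde\theta_{n(q)}-\theta_{n(q)}|^2.\tag{9}$$

Taking $\tilde\Theta=\Theta$, and also applying Lemma 1 with the two trajectories exchanged, we obtain

$$L^0(\Theta)\le L\le L^0(\Theta)+Q.\tag{10}$$

### B. Perturbation Propagation

The next proposition contains the remaining facts about traffic that the convergence proof needs.

**Proposition 1.** *Under Assumptions 1–4, the following hold.*

*(P1) Let $w\ge0$ and $T\ge1$ be integers, and let the plan used in $[w,w+T]$ be independent of the demand after $w$. Whatever plans are used in other cycles, $EQ\le cN\Lambda/T$. Moreover, $a_q=a_q'+a_q''$ with nonnegative terms satisfying*
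$$E(a_q')^3\le c,\qquad E\sum_qa_q''\le cN\Lambda/T.$$

*(P2) The limit $J$ exists, $0\le J-J_T\le cN\Lambda/T$, and $|J(\Theta)-J(\tilde\Theta)|\le c|\Theta-\tilde\Theta|_1$.*

*(P3) Partition the intersections into blocks, with $\chi$ links joining different blocks. Given plans $\Theta,\tilde\Theta$, let $\Theta^B$ agree with $\tilde\Theta$ on block $B$ and with $\Theta$ elsewhere. Then*
$$J(\Theta)-J(\tilde\Theta)\le\sum_B\big[J(\Theta)-J(\Theta^B)\big]+c\chi^{1/4}N^{3/4}.$$

By (P3), when $\chi/N$ is small, a plan far from optimal can be improved by retiming one block.

The first two claims of (P2) follow from (P1). Indeed, (10) shows that $TJ_T$ is superadditive and that $J_T\le J_{KT}\le J_T+cN\Lambda/T$ for all $K$. We prove the other claims separately for the two kinds of traffic.

### C. Propagation Along Through Routes

Consider a route with queues $1,\dots,\ell$. Let $\bar\lambda$ be its demand bound and $\lambda\le\bar\lambda$ its mean demand per cycle after time $0$. Shift the clock of queue $j$ by the free-flow travel time from queue $1$, which is at most $H\ell$. In these clocks the transit delays vanish.

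Let $A=D_0$ be the cumulative input, $D_j$ the cumulative output of queue $j$, $D=D_\ell$, and $C_j(s,t)=\int_s^th_j$. Before $t_0$, take $A$ constant and use any plan. Then

$$D_j(t)=\min_{s\le t}\{D_{j-1}(s)+C_j(s,t)\},$$

and the minimum is attained at $\xi_j(t)$, the last time up to $t$ at which queue $j$ is empty. Iterating gives the standard formula [19]

$$D_j(t)=\min_{s_0\le\dots\le s_j=t}\Big\{A(s_0)+\sum_{i=1}^jC_i(s_{i-1},s_i)\Big\}.\tag{11}$$

A minimizing chain for $D(t)$ is given by $s_\ell(t)=t$ and $s_{j-1}(t)=\xi_j(s_j(t))$.

**Memory of the route.** Call $[s,t]$ *heavy* if $A(t)-A(s)\ge(\bar\lambda+\kappa)(t-s-2\ell)$. Under any sequence of plans, $C_j(s,t)\ge(\bar\lambda+\kappa)(t-s-2)$. Since $D_j(t)\le A(t)$, every minimizing chain in (11) spans a heavy interval.

Let $Z(u)$ be the supremum of the lengths of heavy intervals containing $u$. Suppose such an interval has length in $[z,z+1)$, where $z\ge c\ell$ is an integer. It is covered by one of the $z+2$ runs of $z+2$ cycles containing $u$, and that run has volume at least $(\bar\lambda+\kappa/2)(z+2)$. Summing (5) over the runs and over $z$ proves the first bound in

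$$\|Z(u)\|\le c\ell,\qquad \|A(u)-D(u)\|\le c\ell.\tag{12}$$

The second also follows by summing (5), because
$$A(u)-D(u)\le2H\ell+\sup_{s\le u}\{A(u)-A(s)-(\bar\lambda+\kappa)(u-s)\}.$$

Let $R_j^\infty\ge R_j$ be defined by (6) without truncation at the end of the window, and set $R^\infty_{\ell+1}=0$. The untruncated emptying times satisfy $\eta_j(u)\le t$ if and only if $u\le\xi_j(t)$. Also, $u+R_j^\infty(u)=\eta_\ell\circ\dots\circ\eta_j(u)$. Hence

$$u+R_j^\infty(u)\le t\iff u\le s_{j-1}(t).\tag{13}$$

If $u\le t<u+R_j^\infty(u)$, the heavy interval $[s_0(t),t]$ therefore contains $u$. It follows that

$$R_j^\infty(u)\le Z(u).\tag{14}$$

**Stationary routes.** Call a route *stationary* if its demand is i.i.d. over all cycles $i\in\mathbb Z$ and each $h_j$ is a fixed $1$-periodic function with values in $[0,H]$ and mean at least $\lambda+\kappa$. Its outputs are defined by (11), and (12)–(14) remain valid, with $\lambda$ in place of $\bar\lambda$. Its cost is

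$$U=\int_0^1E[A(t)-D(t)]\,dt.$$

Under a fixed plan, the contents of a route started empty at time $0$ are dominated by the stationary contents, and the two agree after time $Z(0)$. By (12), $J$ is thus the sum of $U$ over all routes.

Put $\bar D(t)=D(t)-\lambda t$ and $\Gamma(t)=\sum_j\lfloor s_j(t)-s_{j-1}(t)\rfloor$. The constants in the next two lemmas do not depend on $\ell$.

**Lemma 2.** *On a stationary route, $\|\Gamma(t)\|\le c$, and for $k\ge1$,*
$$E\max_{|u|\le k}|\bar D(t+u)-\bar D(t)|\le ck^{3/4}.$$

*Proof.* Fix an integer $u\ge1$ and $z\in[0,u]$. Delete the arrivals of cycle $i$ whenever the original volume of cycles $i-u,\dots,i$ exceeds $\lambda u+z$. Mark the resulting flows by hats.

An interval of length $u$ meets at most $u+1$ cycles. Considering the last retained one shows that $\hat A(t)-\hat A(t-u)\le\lambda u+z$ for all $t$. Shifting a minimizing chain for $\hat D(t-u)$ by $u$ leaves its capacity terms unchanged. Hence $\hat D(t)-\hat D(t-u)\le\lambda u+z$ as well.

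A larger input rate gives a larger queue content and, by (2), a larger output rate. By induction along the route, $D-\hat D$ is nondecreasing. Its mean increase per cycle equals the mean deleted volume, because both systems have finite, periodic mean contents. By (5) and the Cauchy–Schwarz inequality, this volume is at most $ce^{-z^2/(cu)}$. Therefore

$$E\big[\bar D(t)-\bar D(t-u)-z\big]^+\le cu\,e^{-z^2/(cu)}.\tag{15}$$

Suppose $\Gamma(t)=u$. Removing all whole cycles from the steps of the chain gives a chain with the same starting point that ends at $t-u$. Its cost is smaller by at least $(\lambda+\kappa)u$. Thus $\bar D(t)-\bar D(t-u)\ge\kappa u$. Markov's inequality and (15) with $z=\kappa u/2$ give $P(\Gamma(t)=u)\le ce^{-u/c}$, which is the first claim.

Next take $z=u^{2/3}$ in (15). The increment of $\bar D$ has mean zero, so $E|\bar D(t)-\bar D(t-u)|\le cu^{2/3}$. Since $\bar D$ is $H$-Lipschitz, a grid of spacing $u\le 2k$ bounds the expected maximum by $c(k/u)u^{2/3}+Hu$. Choose $u=\lceil k^{3/4}\rceil$. ∎

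Write $\bar C_j(s,t)=C_j(s,t)-\lambda(t-s)$. For a segment $S=\{i+1,\dots,i+k\}$ of the route, define

$$v_S=-\min_{\sigma_i\le\dots\le\sigma_{i+k}}\sum_{j\in S}\bar C_j(\sigma_{j-1},\sigma_j).$$

This number depends only on $\lambda$ and the capacities in $S$. Removing a whole cycle from a step lowers the sum, so the minimum is attained by a chain of total length at most $k$.

**Lemma 3.** *If two stationary routes differ only in the capacities on a segment $S$ of $k$ queues, then*
$$\big|(\tilde U-U)-(\tilde v_S-v_S)\big|\le ck^{3/4}.$$

*Proof.* Drive both routes with the same input. Formula (11) holds for $\bar D$ with $A(s_0)-\lambda s_0$ and $\bar C_j$ in place of $A(s_0)$ and $C_j$. Let $\tilde s_j=\tilde s_j(t)$ be the minimizing chain of the second route. We construct a chain for the first route as follows.

- Keep $\tilde s_0,\dots,\tilde s_i$.
- On $S$, use a minimizer $(\sigma_j)$ for $v_S$, translated by an integer so that $\sigma_i\in[\tilde s_i,\tilde s_i+1)$.
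- Choose the integer $u$ with $\tilde s_{i+k}+u\in[\sigma_{i+k},\sigma_{i+k}+1)$. Extend the first step on $S$ back to $\tilde s_i$ and the last step forward to $\tilde s_{i+k}+u$. This adds at most $2H$ to the cost.
- Translate the remaining steps by $u$. By periodicity, their cost is unchanged.

The new chain ends at $t+u$, and the steps it replaces had cost at least $-\tilde v_S$. Hence

$$\bar D(t+u)\le\tilde D(t)-\lambda t+\tilde v_S-v_S+2H.$$

By construction, $u\le k+2$ and $u\ge\tilde s_i-\tilde s_{i+k}\ge-k-\tilde\Gamma(t)$. Thus

$$|\bar D(t+u)-\bar D(t)|\le\max_{|z|\le k+2}|\bar D(t+z)-\bar D(t)|+H\tilde\Gamma(t).$$

Lemma 2 gives $E[D(t)-\tilde D(t)]\le\tilde v_S-v_S+ck^{3/4}$. Integrate over $t\in[0,1]$, and exchange the two routes to obtain the reverse bound. ∎

**Proof of (P2) and (P3).** Using the chain $s_j(t)$ in the formula for $\tilde D(t)$ gives
$$\tilde D(t)-D(t)\le(1+\Gamma(t))\sum_j\sup_s|\tilde h_j(s)-h_j(s)|.$$
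Lemma 2 and Assumptions 1–2 now give the Lipschitz bound in (P2).

A route contained in one block satisfies (P3) with equality and no error term. Divide every other route into maximal segments lying in one block. Apply Lemma 3 one segment at a time, first to pass from $\Theta$ to $\tilde\Theta$ and then to pass from $\Theta$ to each $\Theta^B$. Both $U(\Theta)-U(\tilde\Theta)$ and $\sum_B[U(\Theta)-U(\Theta^B)]$ are then within $c\sum_S|S|^{3/4}$ of $\sum_S[v_S(\Theta)-v_S(\tilde\Theta)]$. Over all routes there are at most $2\chi$ such segments, with total length at most $HN$. Hölder's inequality gives (P3).

**Proof of (P1).** At the unshifted time $w$, the route holds at most $A(w)-D(w)+H^2\ell$ vehicles. In $Q$, each is weighted by some $R_j(u)$ with $u\in[w-H\ell,w]$. By monotonicity and (14), this weight is at most $H\ell+Z(w)$. By (12), the route contributes at most $c\ell^2/T$ to $EQ$.

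To split $a_j$, introduce a reference route, marked by $\circ$. It uses the window's plan $\Theta$ at all times. It receives the true demand after $w$ and an independent i.i.d. demand with the same law before $w$. Conditionally on $\Theta$, it is stationary. On the interval

$$I=\big(w+Z(w)+Z^\circ(w),\;w+T-H\ell\big),$$

all minimizing chains of both routes start after $w$, where their data agree. Hence all queue contents agree on $I$.

Call $u$ *good* if $[u,u+Z^\circ(u)]\subset I$. Let $a_j'$ and $a_j''$ be the contributions to $a_j$ of good times and of all other times. For good $u$, (14) shows that $R_j(u)$ equals its untruncated reference value for every $j$. By (13), $\psi_j(u)=R_j(u)-R_{j+1}(u)$ is then the length of the set

$$\{t:s^\circ_{j-1}(t)<u\le s_j^\circ(t)\}\subset[w,w+T].$$

Fubini's theorem gives
$$a_j'\le\frac1T\int_w^{w+T}\big(1+\Gamma^\circ(t)\big)\,dt,$$
so $E(a_j')^3\le c$ by Lemma 2 and Jensen's inequality.

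All the shifted windows lie in $[w-H\ell,w+T]$. For $u$ in this range, (12) gives
$$P(u\text{ is not good})\le c\exp\big(-\operatorname{dist}(u,\{w,w+T\})/(c\ell)\big).$$
The queues whose shifted windows contain $u$ are consecutive, so the sum of their $\psi_j(u)$ telescopes and is at most $Z(u)$. By the Cauchy–Schwarz inequality and (12),

$$E\sum_ja_j''\le\frac{c\ell}T\int_{w-H\ell}^{w+T}P(u\text{ is not good})^{1/2}\,du\le\frac{c\ell^2}T.$$

The sum of $\ell^2$ over all routes is at most $HN\Lambda$. This proves Proposition 1 in case (a). ∎

### D. Propagation with Turning Traffic

In case (b), we first show that under any sequence of plans,

$$\|x_q(t)\|\le c,\qquad\|R_q(t)\|\le c.\tag{16}$$

Let $I_q(s,t)$ and $C_q(s,t)$ be the inflow and capacity of $q$ over $[s,t]$. Then $C_q(s,t)\ge r_q(t-s)-2H$. Put

$$Y_q(t)=\sup_{s\le t}\{I_q(s,t)-(r_q-\kappa/2)(t-s)\}.$$

If $\xi$ is the last time up to $s$ at which $q$ is empty, its outflow over $[s,t]$ is at most
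$$I_q(\xi,t)-C_q(\xi,s)\le r_q(t-s)+Y_q(t)+2H.$$
Substitute this into (1). By Assumption 4(b),

$$Y_q(t)\le\sup_{s\le t}\int_s^t(\alpha_q^e-\bar\lambda_q-\kappa/2)+\sum_p\gamma_{pq}\big(Y_p(t-\Delta_{pq})+2H\big).$$

By (5), it follows that $\|Y_q(t)\|\le c_0+\sum_p\gamma_{pq}\|Y_p(t-\Delta_{pq})\|$ for some $c_0=c_0(H,\kappa)$. Since $Y_q=0$ before $t_0$ and $\sum_p\gamma_{pq}r_p\le r_q-\kappa$, induction in time gives $\|Y_q(t)\|\le c_0r_q/\kappa\le c$.

If $\xi_q(t)$ is the last empty time up to $t$, then
$$x_q(t)+\frac\kappa2\big(t-\xi_q(t)\big)\le Y_q(t)+2H.$$
This bounds the content, and it also gives $\|t-\xi_q(t)\|\le c$.

Now fix $t$, use untruncated emptying times, and let
$$Z_p=\sup_{v\ge0}\{\eta_p(t+v)-t-v-\kappa v\}.$$
If $Z_p>z+1$, then for some integer $i\ge0$, queue $p$ is non-empty on an interval of length $\kappa i+z$ starting at $t+i+1$. A union bound over $i$ gives $\|Z_p\|\le c$.

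Follow a marginal vehicle along a fixed path $q=q_0,q_1,\dots$, and suppose it reaches $q_j$ at time $t+v_j$. Its wait there is at most $Z_{q_j}+\kappa v_j$, and $v_{j+1}\le(1+\kappa)v_j+Z_{q_j}+H$. That wait therefore has norm at most $c(1+\kappa)^j$. The paths with $j$ links have total weight at most $(1-\kappa)^j$. Expanding (6) gives $\|R_q(t)\|\le c\sum_j(1-\kappa^2)^j$, which proves (16).

Property (P1) follows from (16), with $a_q''=0$. Lemma 1 and $E\psi_q\le c$ give the Lipschitz bound for every $J_T$, and hence for $J$.

For (P3), delete a set $F$ of links, letting their flow exit, and call the resulting cost $J_T^F$. The original trajectory is also a trajectory of this reduced network, if the flows on $F$ are supplied as exogenous inputs. Each such input has rate at most $H$, and deleting links only decreases the functions $R_q$ of this trajectory. Applying Lemma 1 in both directions gives

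$$0\le J_T-J_T^F\le c|F|.\tag{17}$$

Let $J_{T,B}$ be the cost of block $B$ in isolation. Deleting all $\chi$ links between blocks gives
$$J_T(\Theta)-J_T(\tilde\Theta)\le\sum_B\big[J_{T,B}(\Theta)-J_{T,B}(\tilde\Theta)\big]+c\chi.$$
Deleting only the $\chi_B$ links between $B$ and its complement bounds the term for $B$ by $J_T(\Theta)-J_T(\Theta^B)+c\chi_B$. Now use $\sum_B\chi_B=2\chi$ and $\chi\le HN$, and let $T\to\infty$. This completes the proof of Proposition 1. ∎

## IV. Convergence Results

### A. Noisy Descent

For a probability measure $\nu$ with density $f$ on $[0,1]^d$, let $\operatorname{Ent}(\nu)=\int f\log f\ge0$. Set $\operatorname{Ent}(\nu)=\infty$ if there is no density. Let $\mathcal W$ be the quadratic Wasserstein distance. We use three standard facts.

**(F1)** [20]. Suppose $\mu_t$ is obtained from $\mu$ by running reflected Brownian motion in the cube, whose driving noise has variance $2t$ per coordinate. Then for every $\nu$,
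$$\mathcal W^2(\mu_t,\nu)\le\mathcal W^2(\mu,\nu)+2t\big[\operatorname{Ent}(\nu)-\operatorname{Ent}(\mu_t)\big].$$

**(F2)** [21, Sec. 8.3]. Let $J$ be Lipschitz, $\tau,M>0$, and $\operatorname{Ent}(\mu)<\infty$. Then $\int J\,d\nu+\tau\operatorname{Ent}(\nu)+M\mathcal W^2(\mu,\nu)$ has a minimizer $\nu$. It has a positive Lipschitz density $f$, and
$$\int|\nabla(J+\tau\log f)|^2d\nu=4M^2\mathcal W^2(\mu,\nu).$$

**(F3)** [22], [23]. For any partition of the coordinates, $\operatorname{Ent}(\nu)\le\sum_B\int\log f_B\,d\nu$, where $f_B$ is the conditional density of block $B$ given the other coordinates. Also, let $\pi\propto e^{-V}$ and $f$ be positive Lipschitz probability densities on a unit cube of any dimension. The logarithmic Sobolev inequality and the Holley–Stroock perturbation lemma give
$$\int f\log(f/\pi)\le e^{\sup V-\inf V}\int f\,|\nabla\log(f/\pi)|^2.$$

**Proposition 2.** *Let $J:[0,1]^d\to\mathbb R$ be $G$-Lipschitz for $|\cdot|_1$, with minimizer $\Theta^*$. Let $M\ge G$ and $\tau\le1$. Suppose that the coordinates are partitioned into blocks of size at most $b$ and that, with $\Theta^B$ formed from $\tilde\Theta=\Theta^*$,*

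$$J(\Theta)-J^*\le\sum_B\big[J(\Theta)-J(\Theta^B)\big]+\varepsilon_1d\quad\text{for all }\Theta.\tag{18}$$

*Suppose also that the iterates (4) satisfy*

$$E|\Pi(\Theta_k-\rho g_k)-\tilde\Theta|^2\le(1+\rho M)E|\Theta_k-\tilde\Theta|^2+2\rho E\big[J(\tilde\Theta)-J(\Theta_k)\big]+\rho\delta d\tag{19}$$

*for $k\ge1$, whenever the plan $\tilde\Theta$ is a function of $\Theta_k$ and independent randomness. Then*

$$\frac1{Kd}\sum_{k=1}^K\big[EJ(\Theta_k)-J^*\big]\le\varepsilon_1+\tau\Big(G+\log\frac1\tau\Big)+\Big(1+\frac{4M}\tau e^{Gb/\tau}\Big)\Big(\delta+\frac3{\rho K}\Big).$$

*Proof.* Normalize $J^*=0$, so that $0\le J\le Gd$. Define

$$\mathcal F(\nu)=\int J\,d\nu+\tau\operatorname{Ent}(\nu),\qquad\Phi(\mu)=\min_\nu\{\mathcal F(\nu)+M\mathcal W^2(\mu,\nu)\}.$$

Choosing $\nu$ uniform shows that $0\le\Phi\le2Md$. Let $\mu_k$ be the law of $\Theta_k$, and let $\nu_k$ attain $\Phi(\mu_k)$. Comparison with $\nu=\mu_k$ gives

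$$e_k:=\mathcal F(\mu_k)-\mathcal F(\nu_k)\ge M\mathcal W^2(\mu_k,\nu_k).\tag{20}$$

*Step 1: $e_k$ is small on average.* By symmetry of the Gaussian law, $\mu_{k+1}$ is obtained from the law of $\Pi(\Theta_k-\rho g_k)$ by the motion in (F1), with $t=\rho\tau$. Taking $\nu$ uniform in (F1) shows that $2\rho\tau\operatorname{Ent}(\mu_k)\le d$ for $k\ge1$.

Apply (19) to an optimal coupling of $\mu_k$ and $\nu_k$, and then use (F1) and (20). This gives

$$\mathcal W^2(\mu_{k+1},\nu_k)-\mathcal W^2(\mu_k,\nu_k)\le-\rho e_k+2\rho\tau\big[\operatorname{Ent}(\mu_k)-\operatorname{Ent}(\mu_{k+1})\big]+\rho\delta d.$$

The left side is at least $[\Phi(\mu_{k+1})-\Phi(\mu_k)]/M$. Summing over $k$ yields

$$\frac1K\sum_{k=1}^Ke_k\le\Big(\delta+\frac3{\rho K}\Big)d.\tag{21}$$

*Step 2: a small $e_k$ implies near-optimality.* Let $f$ be the density of $\nu_k$. By (18) and (F3),

$$\mathcal F(\nu_k)\le\varepsilon_1d+\sum_B\int\big[J(\Theta)-J(\Theta^B)+\tau\log f_B\big]\,d\nu_k.\tag{22}$$

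Fix the coordinates outside $B$, so that $J(\Theta^B)$ is constant. Let $\pi_B=e^{-J/\tau}/z_B$ be the Gibbs density on the block. Integrating over a subcube of side $\tau$ that contains the $B$-component of $\Theta^*$ gives
$$-\tau\log z_B\le J(\Theta^B)+|B|\,\tau\big(G+\log(1/\tau)\big).$$
The conditional integral in (22) is therefore at most
$$|B|\,\tau\big(G+\log(1/\tau)\big)+\tau\int f_B\log(f_B/\pi_B).$$

On the block, $J$ oscillates by at most $Gb$, and $\tau\nabla_B\log(f_B/\pi_B)=\nabla_B(J+\tau\log f)$. Apply (F3), average over the outside coordinates, and sum over $B$. We obtain

$$\mathcal F(\nu_k)\le\Big[\varepsilon_1+\tau\Big(G+\log\frac1\tau\Big)\Big]d+\frac{e^{Gb/\tau}}\tau\int|\nabla(J+\tau\log f)|^2d\nu_k.$$

The last integral is at most $4Me_k$, by (F2) and (20). Since $EJ(\Theta_k)\le\mathcal F(\mu_k)=\mathcal F(\nu_k)+e_k$, the result follows from (21). ∎

### B. Online TLC

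*Proof of Theorem 1.* We first verify (19). Fix a window $k$ and omit its index. Split the contribution of each queue to $g$ in the proportions $a_q':a_q''$ given by (P1). Then $g=g'+g''$, where $E|g'|^2\le cN$ and $|g''|_1\le c\sum_qa_q''$.

The map $\Pi$ is $1$-Lipschitz and fixes the cube. For $y\in[0,1]$, the scalar function $z\mapsto(\Pi(z)-y)^2$ is $2$-Lipschitz. Hence

$$|\Pi(\Theta-\rho g)-\tilde\Theta|^2\le|\Theta-\tilde\Theta|^2+2\rho\langle g',\tilde\Theta-\Theta\rangle+\rho^2|g'|^2+2\rho|g''|_1.$$

Combine (9) and (10) with the inequality $a_q'\le M/H^2+H^4(a_q')^3/M^2$. This gives

$$\langle g',\tilde\Theta-\Theta\rangle\le L^0(\tilde\Theta)-L^0(\Theta)+\frac M2|\tilde\Theta-\Theta|^2+Q+c\sum_q\Big[a_q''+\frac{(a_q')^3}{M^2}\Big].$$

The demand in the window is independent of $(\Theta,\tilde\Theta)$. Thus $EL^0(\Theta)=EJ_T(\Theta)$, and likewise for $\tilde\Theta$. By (P1) and (P2), (19) holds with

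$$\delta=c(\rho+M^{-2}+\Lambda/T)\le cM^{-2}.$$

Next we verify (18). By the theorem of Lipton and Tarjan [24], for every integer $s\ge1$ one can remove $O(N/\sqrt s)$ vertices from a planar graph so that all remaining components have at most $s$ vertices. Use these components and the individual removed vertices as blocks. Then $\chi\le cN/\sqrt s$. By (P2) and (P3), Proposition 2 applies with $G=c$, $b=Hs$ and $\varepsilon_1=cs^{-1/8}$.

Choose $s$ of order $\varepsilon^{-8}$ and $\tau$ of order $\varepsilon^2$, so that the first two terms in its conclusion sum to at most $\varepsilon/(4H)$. Since $\rho K\ge M^2$, the third term is at most $ce^{Gb/\tau}/(\tau M)$. This is at most $\varepsilon/(4H)$ for a suitable $M$ with $G\le M\le\exp(c\varepsilon^{-10})$. Because $d\le HN$, the first claim holds with $\varepsilon/2$ in place of $\varepsilon$.

Finally, by (10), (P1) and (P2), the expected cost of window $k$ is at most $EJ(\Theta_k)+cN/M^2$. Taking $M^2\ge2c/\varepsilon$ gives the second claim. ∎

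The partition appears only in the proof. The controller does not compute it.

### C. TLC Adaptivity and Scalability

Assumption 3 allows the demand law to change at time $0$, and Theorem 1 allows any earlier plans. The theorem therefore also bounds the recovery time after a change in demand, provided the capacity margin is preserved. For fixed $\varepsilon$, the number of updates is bounded. The elapsed time is bounded in case (b) and is $O(N)$ on an artery.

The next example shows that the noise cannot be omitted and that the order $N$ cannot be improved.

**Proposition 3.** *There are $H,\kappa,\varepsilon_0>0$ such that, for each $N\ge3$, some one-way artery whose two end lights are not adjustable satisfies Assumptions 1–4, has $J^*\le c$, and has a plan $\Theta_0$ with $J(\Theta_0)\ge\varepsilon_0N$. If $\Theta_0$ is used from $t_0=-N$ until time $0$, then:*

*(i) With $\tau=0$, the update (4) gives $\Theta_k=\Theta_0$ for all $k$, for any $\rho$ and any integer $T$.*

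*(ii) Under any control after time $0$, $\sum_qx_q(t)\ge\varepsilon_0N-t$.*

*Proof.* Let $\phi\le1$ be smooth and $1$-periodic, positive on $(0,0.2)$ and zero on the rest of the cycle. Set $h_n(t;\theta_n)=\phi(t-\theta_n)$. Take the constant input rate $\lambda=\kappa=\frac12\int_0^1\phi$, transit delays $\Delta=\lambda/10$, and $\varepsilon_0=\lambda/20$. In $\Theta_0$, the offset is $0.1$ for odd $n$ and $0.6$ for even $n$. Lights $1$ and $N$ keep these offsets under all plans.

With $\theta_n=0.1+(n-1)\Delta\bmod1$ for $1<n<N$, the interior queues stay empty and the two end queues stay bounded. Hence $J^*\le c$.

Under $\Theta_0$, every vehicle waits at least $0.2$ at each light $n\ge2$. Therefore $J(\Theta_0)\ge0.2\lambda(N-1)$, and at least $0.2\lambda(N-1)$ vehicles are present at time $0$. At any time, at most $0.1\lambda(N-1)$ vehicles are in transit, and vehicles leave at rate at most $1$. This proves (ii).

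For (i), under $\Theta_0$ each queue $n\ge2$ receives at most $\int_0^1\phi$ per cycle, all during RED. It therefore empties by the end of each GREEN. Let $1<n<N$, and let $t$ be an interior GREEN time with $x_n(t)>0$. Queue $n$ has been discharging since that GREEN began. Hence queue $n+1$ is non-empty throughout $[t+\Delta,\eta_n(t)+\Delta]$, an interval that lies in its RED period and in the current cycle. The function $s+R_{n+1}(s)$ is constant there, so $\psi_n(t)=0$. At all other times, either $x_n=0$ or $\nabla_\theta h_n=0$. By (8), $g_k=0$ in every window. ∎

## V. Conclusion and Future Work

For planar common-cycle flow networks satisfying Assumptions 1–4, online IPA with added noise attains an expected average cost within $\varepsilon$ per intersection of the best allowed plan. The number of updates is independent of the size of the network and the length of its through routes. The proof rests on the global lower bound supplied by each sample path, and on the near additivity of retiming effects along a route.

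The bound grows rapidly in $1/\varepsilon$. It is a statement about scaling in $N$ and does not provide a practical tuning rule, and we do not claim that its exponent is sharp. The analysis also excludes blocking, instantaneous changes in discharge rate, and the independently adjustable cycle lengths of [1]. Natural next steps are (a) to allow plans that overload some approaches, (b) to treat turning traffic with arbitrarily long trips, and (c) to find a substitute for Lemma 1 under blocking.
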